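\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[onehalfspacing]{setspace}

\newtheorem*{assumption*}{Assumption}
\newtheorem*{definition*}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\ord}{ord}

\title{Identifying preference types with subjective ordinal outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When people use an ordered response scale in their own ways, a regression of their answers on exogenous treatments reveals an average of their trade-offs, with unknown weights. This paper shows when the average can be taken apart. The population consists of $K$ unobserved types with distinct marginal rates of substitution. Each type has smooth nonparametric preferences over income and at least one other continuous treatment, and each person has their own reporting function. I find that if the scale has more than $K$ thresholds, then for any such preferences and almost all reporting behavior, one answer per person identifies every type's marginal rates of substitution. An arbitrarily small open set of treatment values suffices, and $K$ is recovered as the least number of types that fits. A scale from 0 to 10 thus separates up to nine types. The count is sharp for local data: with $K$ or fewer thresholds, under a rank condition, such data say essentially nothing about marginal rates of substitution beyond the known averaging result. With connected indifference sets and an overlap condition, identification extends to each type's willingness to pay for a binary treatment. The population shares of the types are in general only partially identified.
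\end{abstract}

\section{Introduction}

Reports of life satisfaction are widely used to put a price on things that have none. The researcher regresses the reports on income and on a second variable, such as pollution or the earnings of neighbors, and reads the ratio of coefficients as a marginal rate of substitution. The difficulty is that respondents decide for themselves what the categories mean. \citet{bondlang} show that even a common but unknown reporting function can overturn comparisons of mean happiness.

\citet{goff} gives the ratio a causal interpretation that survives arbitrary differences in reporting functions. With continuous exogenous treatments, it is a ratio of convex averages of causal effects among respondents who are on the margin between two categories. If everyone has the same ordinal preferences, it equals their marginal rate of substitution. Otherwise it may describe nobody. In Goff's reanalysis of \citet{luttmer}, the coefficient on neighbors' income is about $-2.6$ times that on own income. Everyone may care this much about their neighbors, or some may not care at all while others care far more. The weights that produce the average are unknown, and they change with the numbers assigned to the categories. \citet{kaiserlepinteur} document that published trade-offs are sensitive to this choice.

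This paper asks whether the underlying preferences can themselves be recovered, from the same data and without knowledge of reporting functions. I keep Goff's model and suppose that the population consists of $K$ unobserved types. Members of type $k$ rank treatment bundles $x$ by a smooth utility function $g_k(x)$, which is increasing in income and otherwise unrestricted. They may differ in how happy they are, in how strongly they feel changes, and in how they use the scale. Let $M$ be the number of thresholds on the scale, and let $m(x)\in\R^M$ list the probabilities of a response above each of them. Then
\begin{equation}\label{eq:main}
m(x)=F_1(g_1(x))+\dots+F_K(g_K(x)),
\end{equation}
where the curve $F_k$ in $\R^M$ summarizes the reporting behavior of type $k$. Nothing on the right-hand side is observed.

The main result is that identification turns on the order condition
\begin{equation}\label{eq:order}
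\text{number of thresholds}\;>\;\text{number of types}.
\end{equation}
Suppose that there are at least two continuous treatments and that the types have distinct marginal rates of substitution. If \eqref{eq:order} holds, then for any preferences and almost all reporting behavior, the data determine the marginal rates of substitution of every type (Theorem \ref{thm:main} and Corollary \ref{cor:global}). No panel, large support or functional form is needed, and the number of types may exceed the number of treatments. If \eqref{eq:order} fails and the Jacobian of $m$ has full rank, then Goff's averaging result is essentially all that local data say about marginal rates of substitution (Theorem \ref{thm:converse}).

``Almost all'' refers to the true reporting behavior only. Rival explanations of the data may be as special as one likes, provided that they are smooth. The qualifier cannot be dropped: a two-class ordered logit with equal shares and four categories turns out to be one of the exceptions (Proposition \ref{prop:logit}).

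The result also reaches discrete treatments. For these, \citet{goff} finds that coefficient ratios lose their simple interpretation, and bounds the distortion for linear reporting functions on a dense scale. With connected indifference sets and an overlap condition, I obtain point identification of each type's willingness to pay, again under \eqref{eq:order} and for almost all reporting behavior (Theorem \ref{thm:discrete}).

The closest results I know for sums of the form \eqref{eq:main} come from machine learning \citep{hyvarinen,lachapelle}. In the present notation, they require at least as many treatments as types and $M\ge 2K$. Relative to \citet{goff}, the cost of my results is the assumption of finitely many types, together with more smoothness. Theorem \ref{thm:main} uses derivatives of high order, so it concerns the information in the data and is not a ready-made estimator. A closed form in second derivatives is available, under rank conditions, when types do not outnumber treatments and $M\ge K+2$.

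\medskip
\noindent\textit{Outline of paper:} Section \ref{sec:model} sets up the model and Section \ref{sec:cont} gives the results for continuous treatments. Section \ref{sec:ill} works through two familiar parametric cases, and Section \ref{sec:disc} adds a discrete treatment. Appendix \ref{app:lit} discusses related models and the sources of the methods. Proofs are in Appendix \ref{app:proofs}.

\section{Model}\label{sec:model}

As in \citet{goff}, individual $i$ has latent happiness $H_i$ and gives a response $R_i\in\{0,\dots,\bar R\}$:
\[
R_i=r(H_i,V_i),\qquad H_i=h(X_i,U_i).
\]
The unobservables $U_i$ and $V_i$ have unrestricted dimension and may be dependent. There are $J\ge2$ treatments in $X_i$, and I call the first one income. The researcher also observes a control $W_i$ that takes $L\ge1$ values. Let $\X\subseteq\R^J$ be a nonempty open convex set contained in the support of $X_i$ given each value of $W_i$. It may be as small as we like.

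For $x\in\X$ the data identify
\[
m_{rw}(x):=P(R_i>r\mid X_i=x,W_i=w),\qquad r=0,\dots,\bar R-1.
\]
Stack these in a vector $m(x)$ of length $M:=L\bar R$, with components indexed by $a=(r,w)$. I refer to $M$ as the number of thresholds, so that each threshold is counted once per value of the control. Write $Dm(x)$ for the $M\times J$ Jacobian.

\subsection{Model assumptions}

The first two assumptions are those of \citet{goff}.

\begin{assumption*}[MONO]
For every $v$, the function $r(\cdot,v)$ is weakly increasing and left-continuous.
\end{assumption*}

\begin{assumption*}[EXOG]
$X_i\indep(U_i,V_i)\mid W_i$.
\end{assumption*}

\noindent The third limits the number of ordinal preferences in the population.

\begin{assumption*}[TYPES]
$h(x,u)=\mathtt h(g_{k(u)}(x),u)$, where $k(u)\in\{1,\dots,K\}$ and $\mathtt h(\cdot,u)$ is strictly increasing.
\end{assumption*}

\noindent The case $K=1$ is Goff's weakly separable model with a monotone outer function. The list $g_1,\dots,g_K$ is the same for every $w$, but the shares $\pi_k(w):=P(k(U_i)=k\mid W_i=w)$ need not be. Define the \emph{response curve} of type $k$ on $I_k:=g_k(\X)$ by
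\[
F_{k,rw}(t):=P\big(k(U_i)=k,\ r(\mathtt h(t,U_i),V_i)>r\mid W_i=w\big),
\]
and stack its components in $F_k(t)\in\R^M$.

\begin{assumption*}[REG]
Each $g_k$ and each $F_k$ is smooth (infinitely differentiable), and $\partial_{x_1}g_k>0$ on $\X$.
\end{assumption*}

\noindent These four assumptions are maintained throughout.

\subsection{Parameters of interest}

The scale of $H_i$ is not identified, since any increasing transformation of it can be absorbed in $i$'s reporting function. What remains meaningful is the ordering of bundles. Its local description is the vector of marginal rates of substitution against income,
\[
\mu_k(x):=\nabla g_k(x)/\partial_{x_1}g_k(x).
\]
This vector gives the signs and relative sizes of the marginal causal effects of the treatments for every member of type $k$, whether or not that person is near a response threshold. Some results require that types differ at each point.

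\begin{assumption*}[DISTINCT]
$\mu_k(x)\ne\mu_l(x)$ for all $k\neq l$ and $x\in\X$.
\end{assumption*}

\subsection{Reporting behavior}

Call curves $F_1,\dots,F_K$ \emph{admissible} for the shares $\pi$ if their components are weakly increasing and
\begin{equation}\label{eq:adm}
\pi_k(w)\ge F_{k,0w}(t)\ge\dots\ge F_{k,\bar R-1,w}(t)\ge0\quad\text{for all }k,w\text{ and }t\in I_k.
\end{equation}

\begin{lemma}\label{lem:rep}
The response curves are admissible and satisfy Eq.~\eqref{eq:main} on $\X$. Conversely, with $h$ and the distribution of $(U_i,X_i,W_i)$ held fixed, any continuous admissible curves arise from some reporting functions satisfying MONO and EXOG.
\end{lemma}

A \emph{structure} is a finite list $(\tilde g_l,\tilde F_l,\tilde\pi_l)$ of utilities, admissible curves and shares that satisfies REG. It \emph{fits} the data if $\tilde m:=\sum_l\tilde F_l(\tilde g_l)$ equals $m$. Tildes always mark a rival to the true structure. As in any mixture model, a rival can carry redundant types, so the aim is to identify the structure with the fewest.

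By Lemma \ref{lem:rep}, varying the curves amounts to varying reporting behavior while leaving all potential outcomes unchanged.

\begin{definition*}[almost all reporting behavior]
Fix $g_1,\dots,g_K$. Consider curves $F_k^0+\chi_kP_k$, where $F^0_k$ is smooth, $\chi_k$ is a smooth positive scalar function, and $P_k$ is a polynomial of degree at most $N'$ with coefficients in $\R^M$. A statement holds for almost all reporting behavior if, for all large $N'$ and every choice of $F^0$ and $\chi$, the coefficient vectors for which the curves are admissible and the statement fails form a Lebesgue null set.
\end{definition*}

\noindent This is a version of prevalence \citep{hunt}. If $F^0$ has positive derivatives and satisfies \eqref{eq:adm} strictly, then a choice of $\chi_k$ that decays fast enough at the ends of $I_k$ makes all small coefficient vectors admissible. The statement then holds with probability one after a random perturbation of reporting behavior, however small.

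\section{What continuous variation in $X$ identifies}\label{sec:cont}

Start with first derivatives. If $\partial_{x_1}m_a(x)>0$, then differentiating \eqref{eq:main} gives
\begin{equation}\label{eq:avg}
b_a(x):=\frac{\nabla m_a(x)}{\partial_{x_1}m_a(x)}=\sum_{k=1}^K\omega_{ak}(x)\,\mu_k(x),
\qquad \omega_{ak}(x):=\frac{F_{k,a}'(g_k(x))\,\partial_{x_1}g_k(x)}{\partial_{x_1}m_a(x)}.
\end{equation}
This is the form that Theorem 1 of \citet{goff} takes here. Each threshold yields a convex average of the $\mu_k(x)$, with weights that depend on reporting behavior.

\subsection{More thresholds than types}

Let $N:=(M+1)^{M-1}$. Collect the derivatives $F_k^{(j)}(g_k(x))$, for $k\le K$ and $0\le j\le N$, in a vector $\mathcal F(x)\in\R^{KM(N+1)}$.

\begin{theorem}\label{thm:main}
Let $M\ge2$. Fix any $g_1,\dots,g_K$ and any $x\in\X$. There is a nonzero polynomial $Q_x$ on $\R^{KM(N+1)}$, determined by the derivatives of the $g_k$ at $x$, with the following property. If $Q_x(\mathcal F(x))\ne0$, then every structure with $\tilde K<M$ types for which $\tilde m$ and $m$ have the same derivatives of orders $0,\dots,N$ at $x$ satisfies
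\begin{equation}\label{eq:incl}
\{\mu_1(x),\dots,\mu_K(x)\}\subseteq\{\tilde\mu_1(x),\dots,\tilde\mu_{\tilde K}(x)\}.
\end{equation}
\end{theorem}

\noindent Outside the zero set of one polynomial, an explanation of the data with fewer types than thresholds must therefore contain all of the true marginal rates of substitution. Applying this across $\X$ gives the identification result.

\begin{corollary}\label{cor:global}
Let $M\ge2$ and assume DISTINCT. For almost all reporting behavior:
\begin{enumerate}
\item[(i)] If $K<M$, then $K$ is the least number of types in a structure that fits the data. Every $K$-type structure that fits has, after relabeling, $\tilde\mu_k=\mu_k$ throughout $\X$.
\item[(ii)] If in addition the indifference sets $\{x\in\X:g_k(x)=t\}$ are connected, then $\tilde g_k=\psi_k(g_k)$ for smooth functions $\psi_k$ with $\psi_k'>0$. Each type's ordering of $\X$ is identified.
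\item[(iii)] If $K\ge M$, then no structure with fewer than $M$ types fits the data on any open subset of $\X$.
\end{enumerate}
\end{corollary}

\noindent By (i) and (iii), for almost all reporting behavior the data also reveal whether the order condition holds.

\medskip
\noindent\textbf{Intuition for Theorem \ref{thm:main}:} A rival might match the data by coincidence. To match them for a non-negligible set of reporting behaviors, it must also be able to follow every small change in reporting by a true type $k$. Such a change moves $m$ by an arbitrary function of $g_k(x)$. The rival can respond in two ways. Adjusting its utilities moves $m(x)$ freely from point to point, but only in the $\tilde K$ directions $\tilde F_l'(\tilde g_l(x))$. When $\tilde K<M$, some combination of thresholds is out of reach of these adjustments. For that combination the rival can only adjust its response curves, and such adjustments are constant along its own indifference sets. They cannot imitate an arbitrary function of $g_k$ unless one of the rival's types has the same marginal rates of substitution as type $k$.

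\medskip
\noindent\textit{Remark:} Since $M=L\bar R$, variation in reporting across observable groups can substitute for a longer scale. A researcher can create it by randomizing the wording or labels of the question. Even a yes/no question, asked in $K+1$ versions, satisfies the order condition. How each version changes reporting need not be known.

\medskip
Because Theorem \ref{thm:main} involves finitely many derivatives, it has an approximate version. Let $\|\tilde m-m\|_x$ be the largest absolute difference between corresponding derivatives of orders $0,\dots,N$ at $x$.

\begin{corollary}\label{cor:stab}
Let $M\ge2$, $Q_x(\mathcal F(x))\ne0$ and $B\ge1$. There are $C,\kappa>0$ such that
\[
\max_k\min_l\|\mu_k(x)-\tilde\mu_l(x)\|\le C\,\|\tilde m-m\|_x^{\kappa}
\]
for every structure with fewer than $M$ types in which $\partial_{x_1}\tilde g_l(x)\ge1/B$ and the derivatives up to order $N$ of $\tilde g_l$ at $x$ and of $\tilde F_l$ at $\tilde g_l(x)$ are bounded by $B$.
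\end{corollary}

\noindent I have not tried to optimize $N$, and the proof gives no explicit value of $\kappa$.

\subsection{No more thresholds than types}

Eq.~\eqref{eq:avg} requires the convex hull of the $\mu_k(x)$ to contain the observed ratios $b_a(x)$. Once the order condition fails, local data require essentially nothing else.

\begin{theorem}\label{thm:converse}
Let $K\ge M$. Suppose that at $x$ every response category has positive probability for every $w$, every $\partial_{x_1}m_a(x)$ is positive, and $Dm(x)$ has rank $\min\{M,J\}$. Consider the set of lists $(\tilde\mu_1(x),\dots,\tilde\mu_K(x))$ generated by $K$-type structures that fit the data on some neighborhood of $x$. Its closure is
\[
\Big\{(\tilde\mu_1,\dots,\tilde\mu_K)\in(\{1\}\times\R^{J-1})^K:\ b_a(x)\in\operatorname{conv}\{\tilde\mu_1,\dots,\tilde\mu_K\}\text{ for all }a\Big\}.
\]
\end{theorem}

\noindent For $K\ge2$ this set is unbounded. Moving from $M-1$ to $M$ types thus takes us from point identification to no more than the averaging formula. The neighborhood in Theorem \ref{thm:converse} depends on the structure, and variation over a wide support could add information.

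\subsection{A closed form when types do not outnumber treatments}

For $n\in\R^M$ with $n^TDm(x)=0$, let $B_n$ be the Hessian of $n^Tm$ at $x$. The superscript $+$ denotes the Moore--Penrose inverse.

\begin{proposition}\label{prop:eig}
Let $2\le K\le J$ and let $Dm(x)$ have rank $K$. Suppose there are two such vectors $n_1,n_2$ for which $B_{n_1}$ has rank $K$ and $B_{n_2}B_{n_1}^+$ has $K$ distinct nonzero eigenvalues. Then the corresponding eigenvectors, scaled to have first entry one, are $\mu_1(x),\dots,\mu_K(x)$.

Suitable $n_1,n_2$ exist if, for all $k\ne l$, the vectors $F_1',\dots,F_K',F_k'',F_l''$ are linearly independent, each being evaluated at its type's utility of $x$.
\end{proposition}

\noindent Given $K$, the conditions in the first paragraph involve observables only. The last condition needs $M\ge K+2$, one threshold more than Theorem \ref{thm:main}.

\subsection{Weights and population shares}

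Knowing the types is not the same as knowing how common they are. A first obstacle is that one type may be a compromise between others, as when $g_3=g_1+g_2$. Responses can then be shifted between types without changing $m$.

\begin{assumption*}[NOREL]
If smooth scalar functions $\alpha_k$ satisfy $\sum_k\alpha_k(g_k(x))=0$ on $\X$, then each $\alpha_k$ is constant on $I_k$.
\end{assumption*}

\noindent Differentiating shows that NOREL holds if the $\mu_k(x)$ are linearly independent at every $x$, so DISTINCT implies it when $K=2$. It can be checked once the orderings are known.

A second obstacle is that a person whose answer never changes on $\X$ could belong to any type. Let $p_{kr}(x,w):=P(k(U_i)=k,R_i=r\mid X_i=x,W_i=w)$ and
\[
\underline\pi_k(w):=\pi_k(w)-\sum_{r=0}^{\bar R}\inf_{x\in\X}p_{kr}(x,w).
\]

\begin{proposition}\label{prop:shares}
Assume $K<M$, DISTINCT, NOREL and connected indifference sets. For almost all reporting behavior, the weights in Eq.~\eqref{eq:avg} and the numbers $\underline\pi_k(w)$ are identified among $K$-type structures. The sharp identified set for $\pi(w)$ is $\{\tilde\pi:\tilde\pi_k\ge\underline\pi_k(w)\text{ for all }k,\ \sum_k\tilde\pi_k=1\}$.
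\end{proposition}

\noindent Let $\theta_k$ be any scalar feature of type $k$'s ordering, such as a marginal rate of substitution or an indicator for gaining from a policy. The sharp bounds on its \emph{unweighted} mean given $W_i=w$ are then
\[
\sum_k\underline\pi_k(w)\,\theta_k+\Big(1-\sum_k\underline\pi_k(w)\Big)\cdot\Big[\min_k\theta_k,\ \max_k\theta_k\Big].
\]

\section{Two illustrations}\label{sec:ill}

In both illustrations there are no controls and the data come from a parametric model, but the researcher does not know this.

\subsection{Latent class ordered probit}

Let $F_{k,r}(t)=\pi_k\Phi(t-\tau_r)$, where $\Phi$ is the standard normal distribution function, $\pi_k>0$ and the $\tau_r$ are distinct. Suppose that $K\ge2$ and $\bar R\ge K+2$. Take a point $x$ at which the $\mu_k(x)$ are linearly independent and the values $t_k:=g_k(x)$ are distinct.

As a function of $r$, $F'_{k,r}(t_k)$ is proportional to $e^{-\tau_r^2/2}e^{t_k\tau_r}$, and $F''_{k,r}(t_k)=(\tau_r-t_k)F'_{k,r}(t_k)$. A linear dependence among $F_1',\dots,F_K',F_k'',F_l''$ would give a nontrivial combination of $e^{t_1\tau},\dots,e^{t_K\tau},\tau e^{t_k\tau},\tau e^{t_l\tau}$ with $\bar R$ real zeros. By Rolle's theorem such a combination has at most $K+1$. Hence $Dm(x)$ has rank $K$ and Proposition \ref{prop:eig} applies. The types' marginal rates of substitution are recovered with no use of normality.

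In a survey like that of \citet{luttmer}, with two treatments and seven categories, this closed form covers two types. Corollary \ref{cor:global} covers up to five, for almost all reporting behavior.

\subsection{An exceptional case: ordered logit with equal shares}

\begin{proposition}\label{prop:logit}
Let $K=2$, $\bar R=3$ and $F_{k,r}(t)=\frac12e^t/(e^t+c_r)$ with $0<c_0<c_1<c_2$. Suppose that $g_1(x)\ne g_2(x)$ and $\mu_1(x)\ne\mu_2(x)$. Then another two-type structure fits the data near $x$, and both $\tilde\mu_1(x)$ and $\tilde\mu_2(x)$ lie strictly between $\mu_1(x)$ and $\mu_2(x)$.
\end{proposition}

\noindent The order condition holds here, yet a less polarized population generates exactly the same responses near $x$. So Theorem \ref{thm:main} cannot hold for all reporting behavior, even if we restrict attention to curves that are analytic, nonlinear and strictly increasing.

\section{What discrete variation in $X$ identifies}\label{sec:disc}

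Now add a binary treatment $d\in\{0,1\}$, such as unemployment. The maintained assumptions apply to the pair $(x,d)$ on $\X\times\{0,1\}$, so that
\[
m(x,d)=\sum_kF_k(g_k(x,d)).
\]
Let $I_k^d:=g_k(\X,d)$ and $I_k:=I_k^0\cup I_k^1$. Type $k$'s willingness to pay for the treatment at $x$ is the number $\Delta_k(x)$ that solves
\[
g_k(x_1-\Delta_k(x),x_2,\dots,x_J,1)=g_k(x,0).
\]
Even with one type, this can be learned only if compensation is possible within the support.

\begin{assumption*}[OVERLAP]
$I_k^0\cap I_k^1\ne\emptyset$ for every $k$.
\end{assumption*}

\begin{theorem}\label{thm:discrete}
Assume $K<M$ and OVERLAP. For each $d$, assume that the functions $g_k(\cdot,d)$ satisfy DISTINCT and have connected indifference sets. Then for almost all reporting behavior, every $K$-type structure that satisfies OVERLAP and fits the data has, after relabeling,
\[
\tilde g_k(x,d)=\psi_k(g_k(x,d))\quad\text{on }\X\times\{0,1\},
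\]
with $\psi_k$ strictly increasing. In particular, $\Delta_k(x)$ is identified whenever the compensated bundle lies in $\X$.
\end{theorem}

\noindent\textbf{Intuition for Theorem \ref{thm:discrete}:} Corollary \ref{cor:global} delivers $K$ indifference maps among the treated and $K$ among the untreated. It remains to match the maps, and then to match their indifference sets. Since the treatment does not enter reporting functions, type $k$ moves along the same curve $F_k$ in both groups. For almost all reporting behavior, no piece of one curve can be mistaken for a different piece of it or for a piece of another curve. The pattern of responses across thresholds therefore marks both the type and its utility level. The treatment effect need not be small, and the scale need not be dense or linear.

\section{Conclusion}

Differences in coefficient ratios across the thresholds of a scale are usually seen as a weakness of subjective data. With finitely many preference types, the separate threshold regressions are instead the source of identification. If thresholds outnumber types, then for almost all reporting behavior they determine what each type is willing to trade. If they do not, then under a rank condition local data are essentially limited to averages.

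This has two implications for practice. Collapsing responses to their mean discards the information that separates types. And a survey designer can gain from varying how the question is asked. Two questions remain open: how many derivatives Theorem \ref{thm:main} really needs, and how to estimate the types well when they outnumber the treatments.

\appendix

\section{Relationship to existing models and methods}\label{app:lit}

\subsection{Ordered response and finite mixtures}

With one type, the identification of a nonparametric index in a threshold-crossing model goes back to \citet{matzkin}. \citet{goff} observes that the ratios $b_a(x)$ must then agree across thresholds, and proposes a test on this basis. The present paper uses the same surplus of thresholds to identify additional types.

\citet{clark} fit a parametric latent class model to reported well-being. Nonparametric results for heterogeneous preferences in discrete choice include \citet{ichimura}, who use linear indices, and \citet{foxgandhi}, who use an additive regressor. Both rely on large support.

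Nonparametric finite mixtures are usually identified from several conditionally independent measurements \citep{hallzhou,allman}, or partially identified from a variable that shifts only the mixing weights \citep{henry}. \citet{kitamura} use a single cross-section and local covariate variation, as I do. Their mixture regressions have a cardinal outcome whose distribution is translated by the covariate within each class. Here the outcome has finitely many categories, and the probabilities of different categories are not tied together by any translation.

\subsection{Sums of curves}

\citet{hyvarinen} and \citet{lachapelle} identify latent coordinates from sums like \eqref{eq:main} when the coordinates vary freely and the $2K$ vectors $F_k',F_k''$ are linearly independent. Proposition \ref{prop:eig} is a variant of their second-derivative argument, combined with the eigenvalue method for three-way arrays \citep{leurgans}. Theorem \ref{thm:main} covers $K>J$, where the coordinates cannot vary freely, and the boundary case $M=K+1$. \citet{comon} obtain generic identification with linear indices and polynomial curves.

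My proofs borrow three classical ideas. The comparison of tangent spaces at two decompositions, which goes back to Terracini, is standard for tensors \citep{chiantini}. The elimination of unknown functions by differentiating along their level sets is due to Abel. The finite-dimensionality of the space of relations $\sum_k\alpha_k(g_k)=0$ is a weak form of Bol's bound. See \citet{pereira} for the last two. Finally, Proposition \ref{prop:logit} is an instance of Lie's surfaces of double translation \citep{little}.

\section{Proofs}\label{app:proofs}

\subsection{Proof of Lemma \ref{lem:rep}}

By EXOG, $m_{rw}(x)=P(r(h(x,U_i),V_i)>r\mid W_i=w)$. Splitting this event by type gives \eqref{eq:main}. The curves are increasing by MONO and TYPES, and \eqref{eq:adm} holds because the events are nested.

For the converse, let $\zeta_i$ be uniform on $(0,1)$ and independent of $(U_i,X_i,W_i)$, and put $V_i=(U_i,W_i,\zeta_i)$. For $v=(u,w,\zeta)$ and $k=k(u)$, set
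\[
\tau_v(r)=\sup\{\mathtt h(t,u):t\in I_k,\ F_{k,rw}(t)\le\pi_k(w)\zeta\},
\]
with $\sup\emptyset=-\infty$. These thresholds weakly increase in $r$. Let the response be the number of them that $h$ strictly exceeds. Then MONO and EXOG hold. Because $F_{k,rw}$ is continuous and increasing, for $t\in I_k$ we have $\mathtt h(t,u)>\tau_v(r)$ if and only if $F_{k,rw}(t)>\pi_k(w)\zeta$. The probability, given $W_i=w$, of being of type $k$ and satisfying this inequality is $F_{k,rw}(t)$. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The proof rests on two lemmas. The first says that a rival that matches generic data can follow all small changes in reporting. The second says that a rival lacking a true type cannot.

\begin{lemma}\label{lem:sard}
Let $\Psi$ be a polynomial map between finite-dimensional real vector spaces, and let $S$ be a linear subspace of the target. There is a nonzero polynomial $Q$ on $S$ such that $S\subseteq\operatorname{Im}D\Psi(\theta)$ whenever $\Psi(\theta)\in S$ and $Q(\Psi(\theta))\ne0$.
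\end{lemma}

\begin{proof}
Let $Z$ be the set of $s\in S$ having some preimage $\theta$ with $S\not\subseteq\operatorname{Im}D\Psi(\theta)$. The real algebraic set $\Psi^{-1}(S)$ is a finite union of smooth submanifolds \citep[Proposition 2.9.10]{bcr}. Restrict $\Psi$ to one of them and regard it as a map into $S$. If $s$ is a regular value of this map, then at each preimage in the submanifold $D\Psi$ sends the tangent space onto $S$. Hence $Z$ lies in the union of finitely many sets of critical values, and it is null in $S$ by Sard's theorem.

By the Tarski--Seidenberg theorem, $Z$ is semialgebraic. It is therefore a finite union of nonempty sets, each defined by polynomial equations and strict inequalities. Each of these sets involves a nontrivial equation, since otherwise it would be open. Let $Q$ be the product of one such equation from each set.
\end{proof}

Let $\mathcal O$ be the ring of real formal power series in $\eta=(\eta_1,\dots,\eta_J)$. For $f\in\mathcal O$, let $\ord f$ be the least total degree of a monomial appearing in $f$, with $\ord0=\infty$. For a vector, take the least order of its components. Orders add under multiplication of scalar series, so $\mathcal O$ has no zero divisors. Write $[f]$ for $f$ with all terms of degree above $N$ removed, and $e_a$ for the $a$th coordinate vector of $\R^M$.

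\begin{lemma}\label{lem:abel}
Let $\gamma,\gamma_1,\dots,\gamma_{M-1}\in\mathcal O$ have zero constant terms, and suppose that $\nabla\gamma(0)$ and $\nabla\gamma_l(0)$ are linearly independent for each $l$. Given any $v_1,\dots,v_{M-1}\in\mathcal O^M$, define
\[
\mathcal T=\Big\{\sum_{l=1}^{M-1}\big(\phi_l(\gamma_l)+\delta_lv_l\big):\ \phi_l\in\R[t]^M,\ \delta_l\in\mathcal O\Big\}.
\]
Then $[e_a\gamma^j]\notin\{[f]:f\in\mathcal T\}$ for some $a$ and some $0\le j\le N$.
\end{lemma}

\begin{proof}
\emph{Step 1: removing the $\delta_l$.} The $M-1$ linear equations $n^Tv_l=0$ have a nonzero solution over the field of fractions of $\mathcal O$. Clearing denominators gives a nonzero solution $n\in\mathcal O^M$. For $f\in\mathcal T$, the series $n^Tf$ is then a sum of terms $n_a\phi(\gamma_l)$ with $\phi\in\R[t]$.

\emph{Step 2: elementary operators.} For each $l$, choose coordinates $i,i'$ for which the series $\partial_i\gamma_l\,\partial_{i'}\gamma-\partial_{i'}\gamma_l\,\partial_i\gamma$ has a nonzero constant term, and so is invertible in $\mathcal O$. The derivation
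\[
\xi_l=\frac{\partial_i\gamma_l\,\partial_{i'}-\partial_{i'}\gamma_l\,\partial_i}{\partial_i\gamma_l\,\partial_{i'}\gamma-\partial_{i'}\gamma_l\,\partial_i\gamma}
\]
satisfies $\xi_l\gamma_l=0$ and $\xi_l\gamma=1$. For nonzero $b\in\mathcal O$ put $E_{l,b}f=b\,\xi_lf-(\xi_lb)f$. Then
\begin{equation}\label{eq:E}
E_{l,b}\,b=0,\qquad E_{l,b}\big(f\phi(\gamma_l)\big)=(E_{l,b}f)\,\phi(\gamma_l),\qquad \ord E_{l,b}f\ge\ord f+\ord b-1.
\end{equation}

\emph{Step 3: removing the $\phi_l$.} I construct a composition $\mathcal D$ of such operators that annihilates $n_a\phi(\gamma_l)$ for all $a$, $l$ and $\phi$. Start with the empty composition. Suppose that a composition $\mathcal D'$ of $q'$ operators does the job for indices below $l$. By the product and chain rules,
\[
\mathcal D'\big(n_a\phi(\gamma_l)\big)=\sum_{j=0}^{q'}b_{aj}\,\phi^{(j)}(\gamma_l),
\]
where the $M(q'+1)$ series $b_{aj}$ do not depend on $\phi$. If one of them, say $b$, is nonzero, compose on the left with $E_{l,b}$. By \eqref{eq:E} this replaces each $b_{aj}$ by $E_{l,b}b_{aj}$, which lowers the number of nonzero coefficients. Whatever was annihilated before remains so. After at most $M(q'+1)$ repetitions all coefficients vanish.

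Each value of $l$ thus multiplies the number of operators plus one by at most $M+1$. The final $\mathcal D$ consists of $q$ operators, with $q+1\le(M+1)^{M-1}=N$. It satisfies $\mathcal D(n^Tf)=0$ for all $f\in\mathcal T$.

\emph{Step 4: counting orders.} Let $\beta\ne0$ be the product of the $q$ series $b$ used in $\mathcal D$. Choose $a$ with $\ord n_a=\ord n$, and let $s=\ord(n_a\beta)<\infty$. By \eqref{eq:E}, $\ord\mathcal D(n^Tf)\ge\ord f+s-q$ for every $f\in\mathcal O^M$.

Suppose the lemma is false. Then for each $j\le q$, the vector $e_a\gamma^j$ differs from an element of $\mathcal T$ by a vector of order at least $N+1$. Hence
\begin{equation}\label{eq:ord}
\ord\mathcal D(n_a\gamma^j)\ge N+1+s-q>s,\qquad j=0,\dots,q.
\end{equation}
On the other hand, $\mathcal D(n_a\phi(\gamma))=\sum_{j=0}^q\lambda_j\phi^{(j)}(\gamma)$ for series $\lambda_j$ that do not depend on $\phi$, and $\lambda_q=n_a\beta$ because $\xi_l\gamma=1$. Taking $\phi(t)=t^j$ shows that $\mathcal D(n_a\gamma^j)$ equals $j!\,\lambda_j$ plus multiples of $\lambda_0,\dots,\lambda_{j-1}$. By \eqref{eq:ord} and induction on $j$, every $\lambda_j$ has order above $s$. This contradicts $\ord\lambda_q=s$.
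\end{proof}

I now prove the theorem. Let $\Theta$ be the vector space of lists $\theta=(\gamma_l,C_l)_{l\le M-1}$, where $\gamma_l$ is a polynomial in $\eta$ with $\gamma_l(0)=0$, $C_l\in\R[t]^M$, and all degrees are at most $N$. Define the polynomial map
\[
\Psi(\theta)=\Big[\sum_lC_l(\gamma_l)\Big].
\]
Its derivative in the direction $(\dot\gamma_l,\dot C_l)_l$ is $[\sum_l(\dot C_l(\gamma_l)+\dot\gamma_lC_l'(\gamma_l))]$. With $v_l=C_l'(\gamma_l)$ in the definition of $\mathcal T$, we therefore have
\begin{equation}\label{eq:tangent}
\operatorname{Im}D\Psi(\theta)\subseteq\{[f]:f\in\mathcal T\}.
\end{equation}

Let $\gamma_k^*$ be the Taylor polynomial of degree $N$ of $\eta\mapsto g_k(x+\eta)-g_k(x)$. For $c=(c_{kj})\in\R^{KM(N+1)}$ with $c_{kj}\in\R^M$, define the linear map
\[
\Lambda c=\Big[\sum_{k=1}^K\sum_{j=0}^Nc_{kj}(\gamma_k^*)^j/j!\Big].
\]
Then $\Lambda\mathcal F(x)$ is the Taylor polynomial of degree $N$ of $m$ at $x$. Apply Lemma \ref{lem:sard} to $\Psi$ and $S=\operatorname{Im}\Lambda$, and set $Q_x=Q\circ\Lambda$. This polynomial is nonzero because $\Lambda$ maps onto $S$.

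Suppose $Q_x(\mathcal F(x))\ne0$. I claim that for any $\theta\in\Theta$ with $\Psi(\theta)=\Lambda\mathcal F(x)$ and all $\partial_1\gamma_l(0)>0$,
\begin{equation}\label{eq:jet}
\{\mu_1(x),\dots,\mu_K(x)\}\subseteq\{\nabla\gamma_l(0)/\partial_1\gamma_l(0):l\le M-1\}.
\end{equation}
By Lemma \ref{lem:sard} and \eqref{eq:tangent}, $S\subseteq\{[f]:f\in\mathcal T\}$. The space $S$ contains $[e_a(\gamma_k^*)^j]$ for all $a$, $k$ and $j\le N$. If some $\mu_k(x)$ were missing from the right side of \eqref{eq:jet}, then $\nabla\gamma_k^*(0)$ would be linearly independent of each $\nabla\gamma_l(0)$. Lemma \ref{lem:abel} with $\gamma=\gamma_k^*$ would then give a contradiction.

Finally, take a structure as in the theorem. Let $\gamma_l$ and $C_l$ be the Taylor polynomials of degree $N$ of $\eta\mapsto\tilde g_l(x+\eta)-\tilde g_l(x)$ and $t\mapsto\tilde F_l(\tilde g_l(x)+t)$. For $\tilde K<l\le M-1$ put $\gamma_l=\gamma_1$ and $C_l=0$. Then $\Psi(\theta)$ is the Taylor polynomial of $\tilde m$, which equals $\Lambda\mathcal F(x)$. So \eqref{eq:jet} gives \eqref{eq:incl}. \qed

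\subsection{Proof of Corollary \ref{cor:global}}

Let $N'\ge N$. For fixed $x$, the map from the coefficients of $(P_k)$ to $\mathcal F(x)$ is affine, and it is onto because $\chi_k>0$. Hence $Q_x(\mathcal F(x))\ne0$ outside a null set of coefficients. Discard the union of these null sets over the $x\in\X$ with rational coordinates. For any structure with fewer than $M$ types that fits on an open set, \eqref{eq:incl} then holds at the rational points of that set, and by continuity at all of its points. DISTINCT gives $\tilde K\ge K$. This proves (iii) and the first claim of (i).

If $\tilde K=K$, then at each $x$ exactly one permutation matches the $\tilde\mu_l(x)$ with the $\mu_k(x)$. The sets on which the various permutations do so are closed in $\X$, disjoint, and cover $\X$. Since $\X$ is connected, one permutation works everywhere.

For (ii), $\nabla\tilde g_k$ is a positive multiple of $\nabla g_k$. So $\tilde g_k$ is constant on each level set of $g_k$, which is a connected manifold, and we may write $\tilde g_k=\psi_k(g_k)$. Varying $x_1$ alone shows that $\psi_k$ is smooth, with derivative $\partial_{x_1}\tilde g_k/\partial_{x_1}g_k>0$. \qed

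\subsection{Proof of Corollary \ref{cor:stab}}

I use the {\L}ojasiewicz inequality \citep[Corollary 2.6.7]{bcr}: if $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|\le C|f_1|^\kappa$ for some $C,\kappa>0$. Apply it on the set of $\theta\in\Theta$ whose coefficients are bounded by $B$ and which have all $\partial_1\gamma_l(0)\ge1/B$, with
\[
f_1=\|\Psi(\theta)-\Lambda\mathcal F(x)\|,\qquad f_2=\max_k\min_l\|\mu_k(x)-\nabla\gamma_l(0)/\partial_1\gamma_l(0)\|.
\]
Eq.~\eqref{eq:jet} is the required hypothesis. Each structure in the corollary gives a point of this set, at which $f_1$ is at most a constant times $\|\tilde m-m\|_x$. \qed

\subsection{Proof of Theorem \ref{thm:converse}}

The displayed set is closed, and by \eqref{eq:avg} it contains every list generated by a structure that fits.

Conversely, take a list in the displayed set and arrange it as the rows of a $K\times J$ matrix $G$. Let $\mathbf b$ be the $M\times J$ matrix with rows $b_a(x)^T$. Then $\mathbf b=\Omega G$ for a nonnegative matrix $\Omega$ whose rows sum to one. Let $T=(1-\epsilon)I+\epsilon\mathbf 1\mathbf 1^T/K$ and replace $(\Omega,G)$ by $(\Omega T,T^{-1}G)$. For small $\epsilon>0$ this moves $G$ as little as we like, keeps its first column equal to $\mathbf 1$, and makes every entry of $\Omega$ positive. It suffices to generate the new $G$.

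We may take $\Omega$ to have rank $M$. This is automatic if $J\ge M$, since then $\mathbf b$ has rank $M$. If $J<M$, then $\mathbf b$ and $G$ have rank $J$. Define $\Omega^*$ on the column space of $G$ by $\Omega^*G=\mathbf b$. Let it map a complement of that space onto a complement of the column space of $\mathbf b$, which is possible because $K-J\ge M-J$. Then $\Omega^*$ has rank $M$. So $(1-s)\Omega+s\Omega^*$ has rank $M$ for all but finitely many $s$, has positive entries for small $s$, and sends $G$ to $\mathbf b$.

Let $A=\operatorname{diag}(\partial_{x_1}m(x))\,\Omega$, with columns $A_k$. Then $AG=Dm(x)$ and $AA^+=I$. Define
\begin{align*}
(\tilde g_1(y),\dots,\tilde g_K(y))^T&=G(y-x)+A^+\{m(y)-m(x)-Dm(x)(y-x)\},\\
\tilde F_k(t)&=m(x)/K+A_kt,\qquad\tilde\pi_k(w)=1/K.
\end{align*}
Summing gives $\sum_k\tilde F_k(\tilde g_k(y))=m(y)$. The gradients of the $\tilde g_k$ at $x$ are the rows of $G$. The curves are increasing, and they satisfy \eqref{eq:adm} strictly at $t=0$ because all categories have positive probability. So this is a structure on a small ball around $x$. \qed

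\subsection{Proof of Proposition \ref{prop:eig}}

Let $G$ have rows $\nabla g_k(x)^T$. Since $Dm(x)=(F_1',\dots,F_K')\,G$ has rank $K$, the matrix $G$ has full row rank. Thus $n^TDm(x)=0$ if and only if $n^TF_k'=0$ for all $k$. For such $n$, the terms involving $\nabla^2g_k$ drop out of the Hessian, leaving
\[
B_n=G^T\Sigma_nG,\qquad \Sigma_n=\operatorname{diag}(n^TF_1'',\dots,n^TF_K'').
\]
If $B_{n_1}$ has rank $K$, then $\Sigma_{n_1}$ is invertible and $B_{n_2}B_{n_1}^+=G^T\Sigma_{n_2}\Sigma_{n_1}^{-1}(G^T)^+$. This matrix has eigenvectors $\nabla g_k(x)$ with eigenvalues $n_2^TF_k''/n_1^TF_k''$, and it vanishes on the orthogonal complement of their span. The first claim follows.

Under the independence condition, the linear forms $n\mapsto n^TF_k''$ are pairwise linearly independent on $\{n:n^TDm(x)=0\}$. Requiring the $K$ ratios to be well defined, nonzero and distinct therefore excludes only the zero sets of finitely many nonzero polynomials in $(n_1,n_2)$. \qed

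\subsection{Proof of Proposition \ref{prop:shares}}

By Corollary \ref{cor:global}, a $K$-type structure that fits has $\tilde g_k=\psi_k(g_k)$. Then $\sum_k(\tilde F_k\circ\psi_k-F_k)(g_k)=0$, so by NOREL each $\tilde F_k(\tilde g_k(x))-F_k(g_k(x))$ is constant in $x$. This identifies the weights, and it identifies each $p_{kr}(\cdot,w)$ up to an additive constant. Suppressing $w$, it therefore identifies
\[
\underline\pi_k=\sum_r\big(p_{kr}(x)-\inf p_{kr}\big).
\]
The same formula for the rival gives $\underline\pi_k\le\tilde\pi_k$.

For sharpness, let $q_r=\sum_k\inf p_{kr}$, so that $\sum_rq_r=1-\sum_k\underline\pi_k$. If this is zero, the stated set is the single point $\pi$. Otherwise take $\tilde\pi$ in the stated set and put
\[
\tilde p_{kr}(x)=p_{kr}(x)-\inf p_{kr}+\frac{\tilde\pi_k-\underline\pi_k}{1-\sum_l\underline\pi_l}\,q_r.
\]
These functions are nonnegative, sum over $r$ to $\tilde\pi_k$, and sum over $k$ to the observed probabilities. The implied curves differ from the $F_k$ by constants, so they are smooth and admissible for $\tilde\pi$. \qed

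\subsection{Proof of Proposition \ref{prop:logit}}

For $y$ near $x$ let $u_k=e^{g_k(y)}$, labeled so that $u_1<u_2$. Put $f_r(u)=(u+c_r)^{-2}$ and $f=(f_0,f_1,f_2)$. Let $(a_0,a_1,a_2)$ be the cross product $f(u_1)\times f(u_2)$. For $r<s$ the ratio $f_r/f_s$ is strictly decreasing on $u>0$, so $a_0>0$, $a_1<0$ and $a_2>0$.

The function $\rho(u)=\sum_ra_rf_r(u)$ vanishes at $u_1$ and $u_2$. Its signs at its three poles alternate, so it also vanishes at some $v_1\in(-c_1,-c_0)$ and $v_2\in(-c_2,-c_1)$. These four numbers are all the roots of the polynomial $q(u)=\rho(u)\prod_s(u+c_s)^2$, which has degree at most four. They are simple roots, and so depend smoothly on $y$.

Evaluate $q'/q$ at $-c_r$, first from the roots of $q$ and then from its definition. This gives
\begin{equation}\label{eq:logit}
\sum_{k=1}^2\frac1{u_k+c_r}+\sum_{l=1}^2\frac1{v_l+c_r}=\sum_{s\ne r}\frac{2}{c_r-c_s},
\end{equation}
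whose right side does not depend on $y$. Since $m_r=1-\frac{c_r}2\sum_k(u_k+c_r)^{-1}$, we obtain $m=\sum_l\tilde F_l(\tilde g_l)$ with
\[
\tilde g_l=-v_l,\qquad\tilde F_{l,r}(t)=\frac{c_r}{2(c_r-t)}+\text{constant}.
\]
Choose the constants so that $\tilde F_l(\tilde g_l(x))=m(x)/2$. The curves are increasing, and near $x$ they are admissible for equal shares.

It remains to locate the gradients. Let $z(u)=(u+c_2)/(u+c_0)$, so that $f_0/f_2=z^2$, and write $c_1=\lambda c_0+(1-\lambda)c_2$ with $0<\lambda<1$. Then $(u+c_0)^2\rho(u)=\varrho(z(u))$, where
\[
\varrho(z)=a_0+\frac{a_1}{(\lambda+(1-\lambda)z)^2}+\frac{a_2}{z^2}.
\]
The roots of $\varrho$ are $z(u_1),z(u_2)>0$ and $z(v_1)<z(v_2)<0$, and its negative pole lies between the last two. As $\varrho$ is positive near $-\infty$ and near $0$, on the negative axis it is negative (or $-\infty$) only between $z(v_1)$ and $z(v_2)$. Also $\varrho(-z)<\varrho(z)$ for $z>0$, because $a_1<0$. Hence $z(v_1)<-z(u_k)<z(v_2)$, which gives $z(v_2)^2<z(u_k)^2<z(v_1)^2$.

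It follows that the vectors $(f_0,f_2)(v_1)$ and $(f_0,f_2)(v_2)$ are linearly independent, and that $(f_0,f_2)(u_k)=\sum_l\beta_{lk}(f_0,f_2)(v_l)$ with all $\beta_{lk}>0$. Differentiating \eqref{eq:logit} gives $\sum_kf_r(u_k)\nabla u_k=\sum_lf_r(v_l)\nabla\tilde g_l$. The cases $r=0,2$ then yield $\nabla\tilde g_l=\sum_k\beta_{lk}u_k\nabla g_k$. Thus $\partial_{x_1}\tilde g_l>0$, and $\tilde\mu_l$ is a strict convex combination of $\mu_1$ and $\mu_2$. \qed

\subsection{Proof of Theorem \ref{thm:discrete}}

Let $\mathcal A^d$ be the vector space of lists $\alpha=(\alpha_1,\dots,\alpha_K)$ of smooth functions $\alpha_k:I_k^d\to\R^M$ such that $\sum_k\alpha_k(g_k(x,d))=0$ on $\X$.

\emph{Step 1: $\dim\mathcal A^d\le MK^2$.} Suppress $d$. Differentiating the defining identity $K$ times expresses $\sum_k\alpha_k^{(K)}(g_k)\otimes(\nabla g_k)^{\otimes K}$ linearly, with smooth coefficients, in terms of the $\alpha_k^{(j)}(g_k)$ with $j<K$. The tensors $(\nabla g_k)^{\otimes K}$ are linearly independent at each point. Indeed, by DISTINCT, for each $k$ some product of $K$ linear forms vanishes at every $\nabla g_l$ with $l\ne k$ but not at $\nabla g_k$. So we can solve for the $\alpha_k^{(K)}(g_k)$. Along any segment in $\X$, the $MK^2$ components of $(\alpha_k^{(j)}(g_k))_{k\le K,\,j<K}$ therefore satisfy a homogeneous linear differential equation. Their values at one point determine $\alpha$.

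\emph{Step 2: no false matches.} I claim that the following holds for almost all reporting behavior. Let $\alpha^d\in\mathcal A^d$ for $d=0,1$, let $I\subseteq I_k^1$ be a nonempty open interval, and let $\sigma:I\to I_{k'}^0$ be smooth. Then
\begin{equation}\label{eq:arc}
F_k+\alpha_k^1=(F_{k'}+\alpha_{k'}^0)\circ\sigma\ \text{ on }I\quad\Longrightarrow\quad k'=k\text{ and }\sigma(t)=t\text{ on }I.
\end{equation}
If this fails, then by continuity there is a rational $t\in I$ with $(k',\sigma(t))\ne(k,t)$. It suffices to show that for each fixed $k$, $k'$ and rational $t$, such a failure occurs only for a null set of $P=(P_1,\dots,P_K)$.

Let $\nu=4K^2$ and $N'\ge2\nu+1$. Let $\Gamma(P,\sigma,\alpha^0,\alpha^1)\in\R^{M(\nu+1)}$ list the derivatives at $t$, of orders $0,\dots,\nu$, of the difference between the two sides of the equation in \eqref{eq:arc}. Only the Taylor polynomial of degree $\nu$ of $\sigma$ matters. So we may let $\sigma$ range over the open subset of $\R^{\nu+1}$ on which $\sigma(t)\in I_{k'}^0$ and $(k',\sigma(t))\ne(k,t)$. By Step 1, $\Gamma$ is a smooth map on a finite-dimensional domain.

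By Hermite interpolation, a change in $P$ can alter the derivatives of orders $0,\dots,\nu$ of $F_k$ at $t$ arbitrarily while leaving those of $F_{k'}$ at $\sigma(t)$ fixed. Hence $\Gamma$ is a submersion, and $\Gamma^{-1}(0)$ is empty or a manifold of dimension at most
\[
\dim P+(\nu+1)+2MK^2-M(\nu+1).
\]
Here $\dim P$ is the number of coefficients. Since $M\ge2$, this dimension is less than $\dim P$. The projection of the manifold on the space of $P$ is therefore null, which proves the claim.

\emph{Step 3: joining the two groups.} Take reporting behavior for which \eqref{eq:arc} holds and Corollary \ref{cor:global} applies for both values of $d$. Consider a $K$-type structure that satisfies OVERLAP and fits. There are permutations $l_0,l_1$ and smooth functions $\psi_k^d$ with positive derivatives such that $\tilde g_{l_d(k)}(\cdot,d)=\psi_k^d(g_k(\cdot,d))$. Because both structures fit, the functions $\alpha_k^d=\tilde F_{l_d(k)}\circ\psi_k^d-F_k$ form an element of $\mathcal A^d$.

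Fix $k$. Let $l=l_1(k)$ and define $k'$ by $l_0(k')=l$. By OVERLAP for the rival, $I=(\psi_k^1)^{-1}(\tilde I_l^0\cap\tilde I_l^1)$ is a nonempty open interval. On it put $\sigma=(\psi_{k'}^0)^{-1}\circ\psi_k^1$. Both sides of the equation in \eqref{eq:arc} then equal $\tilde F_l\circ\psi_k^1$. Hence $k'=k$ and $\sigma$ is the identity. In particular $l_0=l_1$, and
\[
I=\{t\in I_k^0\cap I_k^1:\psi_k^0(t)=\psi_k^1(t)\}.
\]
The inclusion from left to right has just been shown, and the reverse inclusion follows from the definition of $I$. So $I$ is nonempty, open and closed in the interval $I_k^0\cap I_k^1$, and must equal it. The functions $\psi_k^0$ and $\psi_k^1$ therefore join into one strictly increasing function $\psi_k$ on $I_k$. \qed

\end{document}
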